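# A Short Proof of the Asymptotic Bias and Risk Formulas for Ridge Pretest and Shrinkage Estimators in Gaussian Linear Mixed Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** In longitudinal studies with collinear predictors, a ridge fit of the full linear mixed model is often combined with a ridge fit of a sub-model. Opoku, Ahmed and Nathoo gave the asymptotic bias and covariance of five such estimators under local alternatives. We derive all of these formulas by completing a square twice. The setting is that of their theory: Gaussian responses with known covariance, a fixed number of predictors, and a non-random ridge parameter with $k/\sqrt n\to\lambda_0<\infty$. The published statement contains incorrect constants and misprints, and we prove the corrected statement. It also leaves unspecified the log-likelihood in the test statistic, which we take to be the penalized one. With the unpenalized log-likelihood, we show that the formulas still give the moments of the limit law when $\lambda_0=0$, and that they can fail when $\lambda_0>0$.

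**Keywords:** linear mixed model; ridge estimation; pretest and shrinkage estimation; asymptotic bias and risk; non-central chi-square distribution

## 1. Introduction

Repeated measurements on independent subjects are commonly analyzed with the linear mixed model [1], and ridge estimation [2] stabilizes the fixed effects when the predictors are collinear. If one group of predictors is thought to have little influence, the analyst can fit both the full model and a sub-model. Pretest and shrinkage strategies let a test statistic decide how much weight each fit receives.

Opoku, Ahmed and Nathoo [3] study five estimators of this kind. Their main result, Theorems 2 and 3 of [3], gives the asymptotic bias and covariance of each. The proof starts from a limit theorem of Knight and Fu [4] and computes the joint covariances of three error vectors. It then treats the estimators one at a time, using conditional expectations and two identities quoted from Judge and Bock [5]. These identities are usually derived from the Poisson mixture series of the non-central chi-square law [5,6].

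The shortest earlier route known to us is that of Chen and Nkurunziza [7], who work in a change-point model with a more general dependence structure. Following earlier work of Nkurunziza, they treat all the estimators together through a weight function. Ref. [8] uses the same device for ridge estimators. In efficient models, the calculation is shortened by the classical independence between the restricted estimator and its difference from the unrestricted one [9]; see [10,11] for general parametric models. This route still needs three inputs: the joint limit law of the two fits, the limit of the test statistic jointly with them, and the Judge–Bock identities.

We keep the weight function and obtain all three inputs from two elementary identities.

1. Completing the square in the penalized likelihood gives the sub-model estimator and the test statistic exactly. The same identity, applied to the limiting normal density, gives the independence. No cross-covariance or conditional expectation is computed.
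2. Multiplying a normal density by $e^{-s|z|^2}$ rescales its mean and variance by $r=1/(1+2s)$. Adding two degrees of freedom multiplies the chi-square Laplace transform by the same $r$. This proves both Judge–Bock identities, with no series and no differentiation.

The only analytic tools in the main proof are dominated convergence and the uniqueness of Laplace transforms. The proof also justifies the interchange of limit and expectation, which [3] uses without proof. Both completions of the square are standard. The second is the textbook computation of the chi-square transform, and related generating-function methods are used for truncated normal moments [12,13]. Our contribution is the short and complete derivation assembled from them, together with the corrected constants.

Section 2 defines the estimators and Section 3 states the results. Section 4 compares them with the statement printed in [3], and Section 5 concludes. The whole main proof is in Appendices A and B.

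## 2. Model and Estimation Strategies

### 2.1. Linear Mixed Model

For subjects $i=1,\dots,n$, let $Y_i=X_i\beta+Z_ia_i+\epsilon_i$, with non-random designs and mutually independent $a_i\sim N(0,G)$ and $\epsilon_i\sim N(0,\sigma^2I)$, where $\sigma^2>0$. Stacking the subjects gives
$$Y\sim N(X\beta,V),\qquad V=\operatorname{diag}(Z_iGZ_i^T+\sigma^2I).$$
As in the estimators and theory of [3], $V$ is treated as known. We split $\beta=(\beta_1,\beta_2)$ into blocks of fixed sizes $p_1,p_2\ge1$, and the sub-model is $\beta_2=0$. A pair of vectors always denotes a stacked column.

For a positive definite matrix $A$ partitioned in the same way, write
$$A_{11.2}=A_{11}-A_{12}A_{22}^{-1}A_{21},\qquad A_{22.1}=A_{22}-A_{21}A_{11}^{-1}A_{12}.$$

### 2.2. Ridge Full Model and Sub-Model Estimators

Up to a constant, the penalized log-likelihood is
$$\ell^*(b)=-\tfrac12\{(Y-Xb)^TV^{-1}(Y-Xb)+k\,b^TJb\},$$
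where $J=I$ or $J=\operatorname{diag}(I_{p_1},0)$. Let $\hat\beta^{\rm RFM}$ maximize $\ell^*$, and let $\hat\beta^{\rm RSM}$ maximize it subject to $b_2=0$.

Ref. [3] uses two versions of $\hat\beta_1^{\rm RFM}$. The one in its Appendix A corresponds to the first choice of $J$. The one in its Section 2.2 corresponds to the second, after maximizing out $b_2$. Our proof covers both.

### 2.3. Pretest and Shrinkage Ridge Estimation Strategies

The test statistic is
$$L_n=2\{\ell^*(\hat\beta^{\rm RFM})-\ell^*(\hat\beta^{\rm RSM})\}.$$
Call a Borel function $h$ on $(0,\infty)$ a *weight* if it is bounded, or if $p_2\ge3$ and $|h(x)|\le C(1+1/x)$ for some constant $C$. For a weight $h$, put
$$\hat\beta_1^h=\hat\beta_1^{\rm RSM}+h(L_n)\,(\hat\beta_1^{\rm RFM}-\hat\beta_1^{\rm RSM}).$$
Let $d=\chi^2_{p_2,\alpha}$ be the critical value and let $c=p_2-2$. The five estimators of [3] are as follows.

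| Estimator | $h(x)$ |
|---|---|
| Full model (RFM) | $1$ |
| Sub-model (RSM) | $0$ |
| Pretest (RPT) | $I(x>d)$ |
| Shrinkage (RSE), $p_2\ge3$ | $1-c/x$ |
| Positive-part shrinkage (RPS), $p_2\ge3$ | $(1-c/x)^+$ |

## 3. Asymptotic Results

We fix $\beta_1$ and $\kappa\in\mathbb R^{p_2}$ and work under the local alternatives
$$K_n:\ \beta_2=\kappa/\sqrt n.$$
Following [3], the asymptotic distributional bias and the (uncentered) asymptotic covariance are
$$\operatorname{ADB}(\hat\beta_1^h)=\lim_{n\to\infty}E\{\sqrt n(\hat\beta_1^h-\beta_1)\},\qquad 
\operatorname{Cov}(\hat\beta_1^h)=\lim_{n\to\infty}E\{n(\hat\beta_1^h-\beta_1)(\hat\beta_1^h-\beta_1)^T\}.$$

**Assumption 1.** *The matrices $B_n=n^{-1}X^TV^{-1}X$ converge to a positive definite matrix $B$. The ridge parameter $k=k_n\ge0$ is non-random, and $k/\sqrt n\to\lambda_0\in[0,\infty)$.*

Throughout, $n$ is large enough that $B_n$ is positive definite. The additional condition on the rows of $X$ in [3] is not needed. Define
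$$\begin{aligned}
\mu&=\lambda_0B_{11.2}^{-1}\beta_1, &\eta&=\kappa+B_{22}^{-1}B_{21}\mu,\\
\theta&=B_{22.1}^{1/2}\eta, &D&=-B_{11}^{-1}B_{12}B_{22.1}^{-1/2},\\
\delta&=D\theta=-B_{11}^{-1}B_{12}\eta, &\gamma&=\mu+\delta,\\
\Delta&=|\theta|^2=\eta^TB_{22.1}\eta,\qquad &\Phi&=DD^T=B_{11}^{-1}B_{12}B_{22.1}^{-1}B_{21}B_{11}^{-1}.
\end{aligned}\tag{1}$$
Here $\mu$ plays the role of $\mu_{11.2}$ in [3].

**Proposition 1.** *Let $W\sim N(-\gamma,B_{11}^{-1})$ and $\xi\sim N(\theta,I_{p_2})$ be independent. Under Assumption 1 and $K_n$, for every weight $h$,*
$$\sqrt n(\hat\beta_1^h-\beta_1)\ \longrightarrow\ T_h:=W+h(|\xi|^2)D\xi$$
*in distribution, and the first and second moments converge to those of $T_h$. Moreover, $B_{11}^{-1}+\Phi=B_{11.2}^{-1}$.*

**Proof.** See Appendix A. □

Let $H_m$ be the distribution function of $\chi^2_m(\Delta)$, and write
$$E_j[f]=E\,f(\chi^2_{p_2+j}(\Delta)).$$
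Thus $E_j[x^{-1}]$ and $E_j[x^{-2}]$ are the quantities written $E(\chi^{-2}_{p_2+j}(\Delta))$ and $E(\chi^{-4}_{p_2+j}(\Delta))$ in [3]. A weight enters the results only through the three numbers
$$a=E_2[1-h],\qquad v_2=E_2[1-h^2],\qquad v_4=E_4[1-h^2].$$

**Theorem 1.** *Under Assumption 1 and $K_n$, every weight $h$ satisfies $\operatorname{ADB}(\hat\beta_1^h)=-\mu-a\delta$. In particular, with $p_2\ge3$ in the last two lines,*
$$\begin{aligned}
\operatorname{ADB}(\hat\beta_1^{\rm RFM})&=-\mu,\\
\operatorname{ADB}(\hat\beta_1^{\rm RSM})&=-\gamma,\\
\operatorname{ADB}(\hat\beta_1^{\rm RPT})&=-\mu-\delta H_{p_2+2}(d),\\
\operatorname{ADB}(\hat\beta_1^{\rm RSE})&=-\mu-c\,\delta E_2[x^{-1}],\\
\operatorname{ADB}(\hat\beta_1^{\rm RPS})&=-\mu-\delta H_{p_2+2}(c)-c\,\delta E_2[x^{-1}I(x>c)].
\end{aligned}$$

**Proof.** See Appendix B.1. □

**Theorem 2.** *Put $\Gamma=B_{11.2}^{-1}+\mu\mu^T$ and $S=\mu\delta^T+\delta\mu^T$. Under Assumption 1 and $K_n$, every weight $h$ satisfies*
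$$\operatorname{Cov}(\hat\beta_1^h)=\Gamma+aS-v_2\Phi+(2a-v_4)\delta\delta^T.\tag{2}$$
*In particular, with $\psi(x)=(1-c/x)I(x\le c)$ and with $p_2\ge3$ in the last two formulas,*
$$\begin{aligned}
\operatorname{Cov}(\hat\beta_1^{\rm RFM})&=\Gamma,\\
\operatorname{Cov}(\hat\beta_1^{\rm RSM})&=B_{11}^{-1}+\gamma\gamma^T,\\
\operatorname{Cov}(\hat\beta_1^{\rm RPT})&=\Gamma+(S-\Phi)H_{p_2+2}(d)+\delta\delta^T\{2H_{p_2+2}(d)-H_{p_2+4}(d)\},\\
\operatorname{Cov}(\hat\beta_1^{\rm RSE})&=\Gamma+cSE_2[x^{-1}]-c\,\Phi\{2E_2[x^{-1}]-cE_2[x^{-2}]\}\\
&\qquad+c\,\delta\delta^T\{2E_2[x^{-1}]-2E_4[x^{-1}]+cE_4[x^{-2}]\},\\
\operatorname{Cov}(\hat\beta_1^{\rm RPS})&=\operatorname{Cov}(\hat\beta_1^{\rm RSE})+(S+2\delta\delta^T)E_2[\psi]-\Phi E_2[\psi^2]-\delta\delta^TE_4[\psi^2].
\end{aligned}$$

**Proof.** See Appendix B.2. □

The quadratic bias is $\operatorname{AQDB}=\operatorname{ADB}^TB_{11.2}\operatorname{ADB}$. For a positive definite $p_1\times p_1$ matrix $Q$, the risk is $R=\operatorname{tr}(Q\operatorname{Cov})$. Substitution gives both.

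**Corollary 1.** *Under Assumption 1 and $K_n$, for every weight $h$,*
$$\begin{aligned}
\operatorname{AQDB}(\hat\beta_1^h)&=(\mu+a\delta)^TB_{11.2}(\mu+a\delta),\\
R(\hat\beta_1^h)&=\operatorname{tr}(Q\Gamma)+2a\,\mu^TQ\delta-v_2\operatorname{tr}(Q\Phi)+(2a-v_4)\,\delta^TQ\delta.
\end{aligned}$$

## 4. Comparison with the Published Statement

Nothing in this section is used in the proofs of Theorems 1 and 2.

### 4.1. Constants and Misprints

Theorems 1 and 2 are the corrected forms of Theorems 2 and 3 of [3]. The longer expression printed there for $\operatorname{Cov}(\hat\beta_1^{\rm RPS})$ is recovered by substituting
$$\psi^2=2\psi+(c^2x^{-2}-1)I(x\le c).$$

The constants keep their meanings. The vectors $-\mu$ and $-\gamma$ are the limiting biases of the two fits, and $\Delta$ is the limiting non-centrality of $L_n$. Their printed values, however, are incorrect. To see this, take $k=0$ and $B_n=B$, so that both fits are generalized least squares fits.

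1. The full model estimator is unbiased, but the printed $\mu_{11.2}$ tends to $B_{12}B_{22}^{-1}\kappa$.
2. The scaled bias of the sub-model estimator is $+B_{11}^{-1}B_{12}\kappa$, so the printed $\delta=B_{11}^{-1}B_{12}\kappa$ has the wrong sign.
3. The non-centrality of $L_n$ is $\kappa^TB_{22.1}\kappa$, but the printed value is $\kappa^TB_{22.1}^{-1}\kappa$.

The values in (1) are correct for every $\lambda_0\ge 0$. We have also repaired the following misprints.

- The definition of $B_n$ in [3] contains an inverse that is inconsistent with its Theorem 1.
- In the RSM bias, $B_{11}^{-1}B_{12}\delta$ should be $\delta$.
- In the RPS bias, the cutoff should be $p_2-2$, and the indicator should involve $\chi^2$ in place of $\chi^{-2}$.
- In the covariances, $2\mu_{11.2}^T\delta$ and $2\delta\mu_{11.2}^T$ should be the symmetric matrix $S$.
- In the RPS covariance, the term with coefficient $(p_2-2)^2\delta\delta^T$ should have $p_2+4$ degrees of freedom.

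### 4.2. The Test Statistic

Ref. [3] does not define $\ell^*$. We have taken the function that the two ridge estimators maximize. With the unpenalized log-likelihood $\ell$, there are two other natural readings:
$$L_n'=2\{\max_b\ell(b)-\max_{b_2=0}\ell(b)\},\qquad L_n''=2\{\ell(\hat\beta^{\rm RFM})-\ell(\hat\beta^{\rm RSM})\}.$$
The difference between the readings is governed by
$$\zeta=B_{22.1}^{1/2}B_{22}^{-1}B_{21}\mu .$$
This vector vanishes when $\lambda_0=0$. It is non-zero, for example, when $p_1=1$ and $\lambda_0$, $\beta_1$, $B_{21}$ are all non-zero. At $\kappa=0$ we have $\Delta=|\zeta|^2$, so $L_n$ has the central null limit stated in [3] exactly when $\zeta=0$.

**Proposition 2.** *Suppose that Assumption 1 and $K_n$ hold. Let $h$ be one of the five weights of Section 2.3, given by the same formula for negative $x$, and replace $L_n$ by $L_n'$ or $L_n''$. Put $g(x)=h(x)$ in the first case and $g(x)=h(x-|\zeta|^2)$ in the second. Then, in distribution,*
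$$\sqrt n(\hat\beta_1^h-\beta_1)\ \longrightarrow\ W+g(|\xi-\zeta|^2)D\xi.\tag{3}$$

1. *If $\zeta=0$, this limit is $T_h$, and its moments are the expressions in Theorems 1 and 2.*
2. *If $\zeta\ne0$, the limit for RSE has an infinite second moment under $L_n'$ when $p_2\in\{3,4\}$, and under $L_n''$ for every $p_2\ge3$.*

**Proof.** See Appendix C. □

Of these three readings, therefore, only the penalized one allows the formulas to hold for all $\lambda_0$ and all $p_2\ge3$.

## 5. Conclusions

Under Assumption 1 and local alternatives, each of the five scaled estimation errors converges to a normal vector plus an independent, radially weighted normal vector. Its bias, covariance and risk depend on the weight through three chi-square expectations, and two completions of the square suffice to find them.

Like the theorems of [3], these results concern fixed dimension, known $V$ and non-random $k$. We do not assert the informal rankings of the estimators that follow the corollaries in [3]. Dominance results of that kind require further conditions, including conditions on $Q$ [7,11].

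## Appendix A

**Proof of Proposition 1.** For a positive definite matrix $A$, define the invertible linear map $P_Au=(w,z)$ by
$$w=u_1+A_{11}^{-1}A_{12}u_2,\qquad z=A_{22.1}^{1/2}u_2.$$
Put $D_A=-A_{11}^{-1}A_{12}A_{22.1}^{-1/2}$. Completing the square in $u_1$ gives
$$u^TAu=w^TA_{11}w+|z|^2,\qquad u_1=w+D_Az.\tag{A1}$$

*The estimators.* Put $\beta^\circ=(\beta_1,0)$ and $A_n=B_n+(k/n)J$, so that $A_n\to B$. Let
$$U_n=\sqrt n(\hat\beta^{\rm RFM}-\beta^\circ),\qquad (W_n,\xi_n)=P_{A_n}U_n.$$
The function $\ell^*$ is quadratic with Hessian $-nA_n$. For $b=(\beta_1+t/\sqrt n,\,0)$, applying (A1) to $u=U_n-(t,0)$ therefore gives
$$2\{\ell^*(\hat\beta^{\rm RFM})-\ell^*(b)\}=u^TA_nu=(W_n-t)^T(A_n)_{11}(W_n-t)+|\xi_n|^2.$$
The minimum over $t$ is attained at $t=W_n$. Hence $\sqrt n(\hat\beta_1^{\rm RSM}-\beta_1)=W_n$ and $L_n=|\xi_n|^2$. The second part of (A1) now yields the exact identity
$$\sqrt n(\hat\beta_1^h-\beta_1)=W_n+h(|\xi_n|^2)D_{A_n}\xi_n.\tag{A2}$$

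*The limit law.* Since $\hat\beta^{\rm RFM}=(nA_n)^{-1}X^TV^{-1}Y$ and $J\beta^\circ=\beta^\circ$, the vector $U_n$ is normal, with
$$EU_n=A_n^{-1}\Big\{B_n(0,\kappa)-\frac k{\sqrt n}\beta^\circ\Big\}\to\nu:=(0,\kappa)-\lambda_0B^{-1}\beta^\circ,\qquad 
\operatorname{Var}U_n=A_n^{-1}B_nA_n^{-1}\to B^{-1}.$$
Direct multiplication gives $B(\mu,-B_{22}^{-1}B_{21}\mu)=\lambda_0\beta^\circ$. Thus $\nu=(-\mu,\eta)$ and $P_B\nu=(-\gamma,\theta)$.

Let $U\sim N(\nu,B^{-1})$ and $(W,\xi)=P_BU$. Apply (A1) to the form $(u-\nu)^TB(u-\nu)$ in the density of $U$. The density factors, so $W\sim N(-\gamma,B_{11}^{-1})$ and $\xi\sim N(\theta,I)$ are independent. Taking variances in $U_1=W+D\xi$ gives
$$B_{11}^{-1}+\Phi=(B^{-1})_{11}=B_{11.2}^{-1}.$$

*Passage to the limit.* The vector $(W_n,\xi_n)$ is normal, and its mean and covariance converge to those of the non-degenerate vector $(W,\xi)$. Its density therefore converges pointwise. For large $n$ it is at most $Ce^{-\varepsilon(|w|^2+|z|^2)}$, with fixed $C,\varepsilon>0$. Also $D_{A_n}\to D$, and
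$$|w+h(|z|^2)D_{A_n}z|^2\le C'(|w|^2+|z|^2+|z|^{-2}).$$
The last term is needed only for unbounded $h$. In that case $p_2\ge3$, so $|z|^{-2}$ is locally integrable. By (A2) and dominated convergence,
$$EF\big(\sqrt n(\hat\beta_1^h-\beta_1)\big)\to EF(T_h)$$
for every continuous $F$ of at most quadratic growth. This gives convergence in distribution and convergence of the first two moments. □

## Appendix B

The following identities are those of [5,6]. We prove them directly.

**Lemma A1.** *Let $\xi\sim N(\theta,I_{p_2})$ and $\Delta=|\theta|^2$. For a Borel function $f$, each of the identities*
$$E\{f(|\xi|^2)\xi\}=\theta\,E_2[f],\qquad E\{f(|\xi|^2)\xi\xi^T\}=I\,E_2[f]+\theta\theta^TE_4[f]$$
*holds whenever the expectations in it converge absolutely.*

**Proof.** First take $f(x)=e^{-sx}$ with $s\ge0$, and put $r=1/(1+2s)$. Let $\phi(\,\cdot\,;\theta,\Sigma)$ denote the $N(\theta,\Sigma)$ density. In any dimension $m$, and for any mean $\theta$ with $|\theta|^2=\Delta$, completing the square gives
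$$e^{-s|z|^2}\phi(z;\theta,I)=M_m\,\phi(z;r\theta,rI),\qquad M_m=r^{m/2}e^{-sr\Delta}.\tag{A3}$$
Integrating shows that $M_m=Ee^{-s\chi_m^2(\Delta)}$, and clearly $M_{m+2}=rM_m$. For $m=p_2$, the first and second moments of (A3) are
$$M_m\,r\theta=M_{m+2}\,\theta,\qquad M_m(rI+r^2\theta\theta^T)=M_{m+2}\,I+M_{m+4}\,\theta\theta^T.$$
These are the two identities for this $f$.

Each entry of each side of the identities is the integral of $f$ against a finite signed measure on $[0,\infty)$. Finite measures on $[0,\infty)$ with the same Laplace transform are equal ([14], Section XIII.1). The signed case follows by moving the negative parts to the opposite sides. The identities therefore hold for all bounded Borel $f$, and truncation with dominated convergence gives the general case. □

For a weight $h$, the expectations $E\{|\xi|^2h^2(|\xi|^2)\}$, $E_2[h^2]$ and $E_4[h^2]$ are finite. This is clear for bounded $h$. Otherwise it holds because $|z|^{-2}$ is locally integrable in dimension at least $3$, and $|z|^{-4}$ in dimension at least $5$. We may thus apply the first identity to $h$ and the second to $h^2$. For $N_h=h(|\xi|^2)D\xi$, this gives
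$$EN_h=(1-a)\delta,\qquad EN_hN_h^T=(1-v_2)\Phi+(1-v_4)\delta\delta^T.\tag{A4}$$

### Appendix B.1

**Proof of Theorem 1.** By Proposition 1 and (A4),
$$\operatorname{ADB}(\hat\beta_1^h)=E(W+N_h)=-\gamma+(1-a)\delta=-\mu-a\delta.$$
For the five estimators, $1-h$ equals, in order,
$$0,\qquad 1,\qquad I(x\le d),\qquad c/x,\qquad I(x\le c)+(c/x)I(x>c).\qquad\square$$

### Appendix B.2

**Proof of Theorem 2.** Since $W$ and $N_h$ are independent, Proposition 1 and (A4) give
$$\operatorname{Cov}(\hat\beta_1^h)=B_{11}^{-1}+\gamma\gamma^T-(1-a)(\gamma\delta^T+\delta\gamma^T)+(1-v_2)\Phi+(1-v_4)\delta\delta^T.$$
Substituting $\gamma=\mu+\delta$ and $B_{11}^{-1}+\Phi=B_{11.2}^{-1}$ yields (2).

For the first four estimators, $1-h^2$ equals, in order,
$$0,\qquad 1,\qquad I(x\le d),\qquad 2c/x-c^2/x^2.$$
Passing from RSE to RPS subtracts $\psi$ from $h$ and $\psi^2$ from $h^2$. It therefore adds $E_2[\psi]$ to $a$ and $E_j[\psi^2]$ to $v_j$, which gives the last formula. □

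## Appendix C

**Proof of Proposition 2.** Let $\tilde U_n$ be the vector $U_n$ computed with $k=0$. The normal equations give $B_n\tilde U_n=A_nU_n+(k/\sqrt n)\beta^\circ$, so
$$\tilde U_n=U_n+(\mu,-B_{22}^{-1}B_{21}\mu)+o_P(1).$$
Appendix A, applied with $k=0$, then shows that
$$L_n'=|(B_n)_{22.1}^{1/2}\tilde U_{n,2}|^2=|\xi_n-\zeta|^2+o_P(1).$$

Next, the identity $B_{21}B_{11}^{-1}B_{11.2}=B_{22.1}B_{22}^{-1}B_{21}$ gives $\lambda_0D^T\beta_1=-\zeta$. The difference $L_n''-L_n$ is the difference of the two penalties:
$$L_n''-L_n=k\{(\hat\beta^{\rm RFM})^TJ\hat\beta^{\rm RFM}-|\hat\beta_1^{\rm RSM}|^2\}
=\frac{2k}{\sqrt n}\beta_1^TD_{A_n}\xi_n+O_P(k/n)=-2\zeta^T\xi_n+o_P(1).$$
Hence $L_n''=|\xi_n-\zeta|^2-|\zeta|^2+o_P(1)$.

Each of the five weights is continuous outside a finite set, and $|\xi-\zeta|^2$ has a density. The continuous mapping theorem gives (3), and part 1 follows.

For part 2, suppose that $\zeta\ne0$. Then $D\zeta\ne0$, because $\lambda_0\beta_1^TD\zeta=-|\zeta|^2$. Since $W$ has finite second moments and $\xi$ has a positive continuous density, it suffices to show that $|g(|z-\zeta|^2)Dz|^2$ is not locally integrable.

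Under $L_n'$, this function is bounded below near $z=\zeta$ by a positive multiple of $|z-\zeta|^{-4}$, which is not integrable when $p_2\le4$. Under $L_n''$, it is bounded below near $z=2\zeta$ by a positive multiple of $(|z-\zeta|^2-|\zeta|^2)^{-2}$, which is not integrable in any dimension. □
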